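\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Competing for Guests:\\ Heavy Tails in Every Equilibrium of an Anonymous Affiliation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-shot network formation game with identical agents in which power-law degrees are forced by equilibrium. It is a variant of the affiliation game of Borgs, Chayes, Ding and Lucier. An agent may host an event with $\ell$ expected invitees at cost $b+c\ell$, where $b,c>0$, and she gains $a>c$ from each guest who comes. In our variant, invitations reach random agents, each agent has time for $m$ events, and guests prefer smaller events. A guest becomes linked to her host and to boundedly many fellow guests.

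We prove that in \emph{every} subgame-perfect equilibrium, symmetric or not, with high probability the fraction of agents of degree above $k$ is asymptotic to a constant times $k^{-2}$. This holds from large constant $k$ up to order $\sqrt n/\log n$, where $n$ is the population size. The exponent $3$ of preferential attachment thus appears with no growth and no attraction to high degree. The network is sparse and its clustering coefficient is bounded away from zero. For $m\ge2$, a constant fraction of the agents lie within distance $O(\log n/\log\log n)$ of one another.

More generally, we determine the degree tail for every concave cost with a positive fixed part and limiting marginal cost in $(0,a)$. It always lies between the tails of exponents $3$ and $2$, and every exponent in $(2,3]$ occurs. The results persist, with a small relative error in the degree counts, when guests have small idiosyncratic tastes and hosts make small optimization errors.
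\end{abstract}

\section{Introduction}

Social networks tend to be sparse and clustered, with short paths and heavy-tailed degrees. When a power law is fitted to the degrees, its exponent often falls between $2$ and $3$. Random graph models reproduce these features well \cite{BA99,CL02,LS09}. It has been much harder to show that self-interested agents have reason to create them. The heavy tail is the most puzzling of these features: why should people with the same preferences and opportunities end up with degrees on every scale?

Borgs, Chayes, Ding and Lucier \cite{BCDL11} proposed that agents be modeled as choosing social effort, with links as a consequence. In their game, agents pay $b+c\ell$ to host an event with $\ell$ invitees, and those who meet often enough become linked. They showed that equilibrium implies triadic closure. They also constructed equilibria with power-law degrees, but the same game supports many other degree sequences, including regular ones. So their game permits heavy tails without predicting them.

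Among the extensions suggested in \cite{BCDL11} are that invitees should be able to decline, and that a large event should do less for a relationship than a small one. We adopt both ideas, and we consider a population of strangers, who cannot coordinate their guest lists. Hosts then compete for their guests' time. We show that this competition determines the tail of the degree distribution.

The mechanism can be described informally as follows. A large event spreads its fixed cost over many guests, but it loses invitees to smaller events. If each guest is worth $a$, an event of size $\ell$ breaks even when its invitations are accepted with probability
\[
\frac ca+\frac b{a\ell}\,.
\]
Hosts enter at every size until this is the actual acceptance probability. The term $b/(a\ell)$ must then be matched by the competition that the event escapes, which comes from larger events. So events larger than $\ell$ send on the order of $1/\ell$ invitations per head, and there are on the order of $1/\ell^2$ such events per head. This is a power law of exponent $3$. Its source is the fixed cost $b$, which is taken to be infinitesimal in most of \cite{BCDL11}.

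\paragraph{Results}
The game is defined in Section~\ref{sec.model}. Invitations are random, each agent attends at most $m$ events and prefers smaller ones, and each guest mingles with boundedly many others. We allow any concave hosting cost $C$ with fixed part $b>0$ and limiting marginal cost $c\in(0,a)$. Equilibria exist once the population exceeds $m+1$ (Fact~\ref{fact.exist}). In every equilibrium, the following hold with high probability.
\begin{enumerate}
\item For large $k$, the fraction of agents of degree above $k$ is asymptotic to an explicit constant times
\[
\int_{ak/c}^\infty\frac{\pi+C(s)-sC'(s)}{s^3}\,ds\,,
\]
where $\pi\ge0$ is the lowest equilibrium profit from hosting. This holds simultaneously for all large $k$ at which the predicted number of agents is at least $\log^2n$ (Theorem~\ref{thm.degree}).
\item This tail is always $\Omega(k^{-2})$ and $o(k^{-1})$. The cost $b+c\ell$ gives exponent $3$. The cost $b+c\ell+c'\ell^\sigma$, with $c'>0$ and $0<\sigma<1$, gives exponent $3-\sigma$ (Corollary~\ref{cor.exponent}).
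\item The average degree is bounded, the clustering coefficient is bounded below by a positive constant, and agents of large degree $k$ have local clustering $\Theta(1/k)$ (Theorem~\ref{thm.cluster}).
\item If $m\ge2$, a constant fraction of the agents are pairwise within distance $O(\log n/\log\log n)$. For the costs above with exponent $3-\sigma$, the bound is $O(\log\log n)$ (Theorem~\ref{thm.distance}).
\end{enumerate}
No parameter needs tuning to obtain the range from $2$ to $3$. One end comes from economies of scale, and the other from the guests' limited time. Triangles come from the mingling of guests, as in other affiliation models. The hubs, and the short paths through them, come from incentives.

The informal argument rests on exact indifference and on a term that vanishes as $\ell$ grows, so one might expect it to be fragile. If guests do not rank events exactly by size, hosts can pool at similar sizes. A large enough pool would use up the guests' spare time and remove the tail altogether. Our main technical result, Theorem~\ref{thm.sandwich}, rules this out at all scales when the departures from exact optimization are small. We therefore prove our theorems for a class of approximate equilibria. A small error level $\eta$ changes the predicted degree counts by a factor $1+O(\eta)$ and leaves the exponent unchanged.

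These are theorems about the modified game. In particular, the randomness of invitations cannot simply be dropped (Remark~\ref{rem.named}).

\paragraph{Related Work}
Apart from \cite{BCDL11}, the work closest in aim is that of Bil\`o et al.\ \cite{BFLLM21}. They note the lack of a simple game that predicts small diameter, clustering and power-law degrees. They propose a candidate, bound its diameter, and give experimental evidence for the power law. Other derivations of heavy tails from individual choice have a source of asymmetry among the agents. It is the order of arrival in \cite{ACFLP18,JR07,K16}, position in the hyperbolic plane in \cite{GBKRK15}, and a target degree in each agent's objective in \cite{LGF11}. We know of no earlier one-shot game with identical agents for which all three properties are proved in every equilibrium.

The idea behind our equal-profit calculation is due to Butters \cite{B77}. His identical sellers send advertisements to random buyers, who take the lowest price, and free entry determines a distribution of prices. Burdett and Mortensen \cite{BM98} obtain dispersed firm sizes from a related condition. In our game there are no prices: buyers rank offers by their volume, and the fixed cost turns the resulting dispersion into a power law. The symmetric equilibrium in Fact~\ref{fact.exist} is a construction of Butters's type. Undirected social effort appears in network formation in \cite{CCZ11,GL10}. Our distance bound uses the standard expansion method for rank-one random graphs \cite{CL02,NR06}, and its order at exponent $3$ agrees with the diameter of preferential attachment \cite{BR04}.

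\section{A Model of Competition for Guests}\label{sec.model}

Let $V$ be a set of $n+1$ agents, and fix integers $m\ge1$ and $d\ge2$. The game has two stages. First, the agents simultaneously choose \emph{sizes} $\ell_v\in[0,n]$ for their events, where $\ell_v=0$ means that $v$ does not host. Each $u\ne v$ receives an invitation from $v$ with probability $\ell_v/n$, independently over all ordered pairs. We call $\ell_v$ the size of this invitation. Second, having seen the sizes and invitations, each agent $v$ chooses a set $\mathcal A_v$ of at most $m$ hosts who invited her, and attends their events. Let $g_v$ be the number of guests who attend the event of $v$.

In the resulting network $G$, each host is linked to all her guests. The guests at an event also mingle. If there are at least two of them, they are joined by a graph in which all degrees lie between $1$ and $d$. They might, for example, sit in a circle and meet their neighbors. Our results hold however these graphs are chosen. With $\bar m=m(d+1)$, an agent forms at most $\bar m$ links as a guest, so
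\begin{equation}\label{eq.deg}
g_v\le\deg(v)\le g_v+\bar m\,.
\end{equation}

\paragraph{Utility Model}
The utility of agent $v$ is
\[
\mathcal U_v=a\,g_v-C(\ell_v)+\sum_{z\in\mathcal A_v}w(\ell_z)\,.
\]
Here $w(\ell)$ is the value of the contacts a guest makes at an event of size $\ell$, net of the cost of attending. We assume only that $w$ is positive and strictly decreasing. The hosting cost has $C(0)=0$, is concave on $(0,\infty)$, and satisfies
\[
b:=C(0+)>0\,,\qquad c:=\lim_{\ell\to\infty}C(\ell)/\ell\in(0,a)\,.
\]
Thus $C$ is increasing and $C(\ell)\ge b+c\ell$ for $\ell>0$. We write $\gamma=a/c>1$. These assumptions are in force throughout.

\paragraph{Stability}
A \emph{profile} consists of independent mixed strategies for the sizes, and a possibly randomized rule that specifies attendance for every realization of sizes and invitations. Let $\Pi_v(\ell)$ be the expectation of $ag_v-C(\ell)$ when $v$ chooses size $\ell$ and play otherwise follows the profile. Let $\eta\in[0,1]$ and $\lambda=1+\eta$. We call the profile \emph{$\eta$-stable} if:
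\begin{itemize}
\item[(G)] in every realization, an agent turns down an invitation of size $\ell$ only if she attends $m$ events, all of size at most $\lambda\ell$;
\item[(H)] for every $v$, almost surely $\Pi_v(\ell_v)\ge\sup_\ell\Pi_v(\ell)-\eta b/2$.
\end{itemize}
An optimizing guest accepts her $m$ smallest invitations, or all of them if she has fewer. Her payoff from doing so does not depend on her own event. Hence the $0$-stable profiles are exactly the subgame-perfect equilibria, which we call \emph{equilibria}. Positive $\eta$ covers, for instance, guests who multiply each size by a personal factor in $[1,\lambda]$ before comparing, and hosts with small independent private payoff shocks. An $\eta$-stable profile is also $\eta'$-stable for $\eta'>\eta$.

\begin{fact}\label{fact.exist}
For every $n>m$ there is an equilibrium in which all agents use the same size distribution.
\end{fact}

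The proofs of this fact and of Fact~\ref{fact.basic} are in Appendix A.

\begin{remark}\label{rem.named}
Suppose that hosts could name their guests, and that $C(\ell)=b+c\ell$. Consider any configuration in which each agent is on exactly $m$ lists, all of length $\lceil b/(a-c)\rceil$, and breaks ties in favor of those hosts. No host loses money. A shorter nonempty list would lose money, and any other list would attract nobody new. This is an equilibrium with bounded degrees. Some obstacle to coordination is therefore needed for our conclusions.
\end{remark}

Constants below may depend on $a,C,m,d$, and on $\eps$ where it appears. They never depend on $n$, $\eta$ or the profile, and asymptotic statements are uniform over profiles. The constant $K$ may change from line to line. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$.

\section{Characterization of Stable Profiles}

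Fix an $\eta$-stable profile. We describe it through the two quantities
\[
\pi=\min_v\,\sup_\ell\Pi_v(\ell)\,,\qquad
\Lambda(s)=\frac1n\sum_{v\in V}\E\big[\ell_v\one_{\{\ell_v\le s\}}\big]\,.
\]
So $\Lambda(s)$ is essentially the expected number of invitations of size at most $s$ that an agent receives. Let
\[
Q(x)=\P(\mathrm{Poisson}(x)<m)\,,\qquad\varphi(x)=-Q'(x)=\frac{e^{-x}x^{m-1}}{(m-1)!}\le1\,.
\]
We will use the following consequence of the Barbour--Hall bound \cite{BH84}. If $S$ is a sum of independent indicators, each of mean at most $p$, then
\begin{equation}\label{eq.poisson}
|\P(S<m)-Q(\E S)|\le p\,.
\end{equation}

Let $t_*=Q^{-1}(1/\gamma)$ and $\varphi_*=\varphi(t_*)$. With $C'$ the right derivative, define
\[
\rho(s)=\frac{C(s)+\pi}{as}\,,\qquad h(s)=\pi+C(s)-sC'(s)\,,\qquad
H(s)=\frac1{a\varphi_*}\int_s^\infty\frac{h(y)}{y^3}\,dy\,.
\]
An event of size $s$ earns $\pi$ when its invitations are accepted with probability $\rho(s)$. When $\rho(s)<1$ we set $t(s)=Q^{-1}(\rho(s))$. Our aim is to show that $\Lambda$ is close to $t$.

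\begin{fact}\label{fact.basic}
We have $0\le\pi\le am+b$, and $\Lambda(s)\le\bar x:=t_*+2(am+b)/c$ for all $s$. The function $h$ is nondecreasing and at least $b$, and
\begin{equation}\label{eq.rho}
\rho(s)=\frac1\gamma+\int_s^\infty\frac{h(y)}{ay^2}\,dy\,,\qquad
\frac b{2a\varphi_*s^2}\le H(s)\le\frac{C(s)-cs+\pi}{a\varphi_*s^2}=o(1/s)\,.
\end{equation}
For $\theta\ge1$ we have $\rho(s/\theta)\le\theta\rho(s)$ and $H(s/\theta)\le\theta^2H(s)$. Finally,
\begin{equation}\label{eq.breakeven}
\E[g_v\mid\ell_v]\ge\ell_v\,\rho(\lambda\ell_v)\quad\text{almost surely on }\{\ell_v>0\}\,.
\end{equation}
\end{fact}

A lower bound on $\Lambda$ follows from the absence of profitable deviations.

\begin{lemma}\label{lem.entry}
For $0<s\le n$ we have $Q(\Lambda(s))\le\rho(s/\lambda)+s/n$.
\end{lemma}
\begin{proof}
Let $v$ attain the minimum in the definition of $\pi$, and let her deviate to size $s/\lambda$. By (G), an invitee comes if she has fewer than $m$ other invitations of size at most $s$. The number of such invitations is a sum of independent indicators, one for each third agent. Their means are at most $s/n$ and total at most $\Lambda(s)$. By \eqref{eq.poisson}, each invitee comes with probability at least $Q(\Lambda(s))-s/n$. Since $\Pi_v(s/\lambda)\le\pi$, this quantity is at most $\rho(s/\lambda)$.
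\end{proof}

For the upper bound we group sizes into narrow bands. Assume $\eta>0$ for the rest of this section. For $j\in\mathbb Z$ put
\[
s_j=\lambda^j\,,\qquad x_j=\Lambda(s_j)\,,\qquad\Delta_j=x_j-x_{j-1}\,,\qquad r_j=\rho(s_j)\,,
\]
and call $(s_{j-1},s_j]$ the $j$th \emph{band}. We do not know how guests choose within a band, but we can bound the total attendance that the band receives.

\begin{lemma}\label{lem.band}
If $\Delta_j>0$, then $r_{j+1}\le1$ and
\[
r_{j+1}\le\int_0^1Q(x_{j-2}+y\Delta_j)\,dy+\frac{3s_j}n\,.
\]
\end{lemma}
\begin{proof}
Events in band $j$ send $n\Delta_j$ invitations in expectation. By \eqref{eq.breakeven}, the expected number accepted is at least $n\Delta_jr_{j+1}$. In particular $r_{j+1}\le1$.

Suppose an agent has $X$ invitations of size at most $s_{j-2}$ and $Y$ invitations in band $j$. If she accepts one of the latter, then by (G) she accepts all of the former. So she accepts at most $\min\{Y,(m-X)^+\}$ invitations in the band. Give each invitation in the band an independent uniform mark in $[0,1]$. Define its \emph{rivals} to be the invitations to the same agent that have size at most $s_{j-2}$, or lie in the band and have a smaller mark. Then $\min\{Y,(m-X)^+\}$ is exactly the number of her invitations in the band that have fewer than $m$ rivals.

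Condition on there being an invitation in the band from $v$ to $u$, with mark $y$. Its number of rivals is a sum of independent indicators, one for each agent other than $u$ and $v$. Their means are at most $s_j/n$ and total at least $x_{j-2}+y\Delta_j-2s_j/n$. By \eqref{eq.poisson} and $\varphi\le1$, there are fewer than $m$ rivals with probability at most $Q(x_{j-2}+y\Delta_j)+3s_j/n$. Integrate over $y$, sum over all invitations in the band, and divide by $n\Delta_j$.
\end{proof}

\begin{theorem}\label{thm.sandwich}
There are constants $\eta_1>0$ and $M,L_0,K\ge1$ with the following property. If $0<\eta\le\eta_1$, then $\beta:=\lambda^{M+2}\le2$, and every $\eta$-stable profile satisfies
\[
t(s/\beta)-\frac{Ks}n\le\Lambda(s)\le t(\beta s)+\frac{Ks}n\qquad\text{for all }s\ge L_0\,.
\]
\end{theorem}
\begin{proof}
Let $D(x,\Delta)=Q(x)-\int_0^1Q(x+y\Delta)\,dy$. Combining Lemma~\ref{lem.band} with Lemma~\ref{lem.entry} at $s_{j-2}$ gives
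\begin{equation}\label{eq.D}
D(x_{j-2},\Delta_j)\le r_{j-3}-r_{j+1}+4s_j/n\qquad\text{whenever }\Delta_j>0\text{ and }s_j\le n\,.
\end{equation}

\noindent\textbf{Step 1: No band is heavy.}
The function $D$ is continuous and positive on the compact set $\{x\ge0,\ \Delta\ge t_*/8,\ x+\Delta\le\bar x\}$. Let $\delta_0\in(0,1]$ be its minimum there. Since $Q(t_*/2)>1/\gamma$, we can choose $0<\delta_1\le\delta_0/16$ and $L_0\ge1$ such that
\begin{equation}\label{eq.L0}
\rho(L_0/2)+\delta_1\le Q(t_*/2)
\end{equation}
for every $\pi\in[0,am+b]$. Let $\varphi_0>0$ be the minimum of $\varphi$ on $[t_*/8,\bar x]$, and let $M=\lceil40/\varphi_0\rceil$. Choose $\eta_1$ so that $\eta\le\eta_1$ implies $\lambda^4-1<\delta_0/2$ and $\lambda^{M+4}\le2$.

If $\Delta_j>0$, then $r_{j-3}-r_{j+1}\le(\lambda^4-1)r_{j+1}<\delta_0/2$. Also $x_{j-2}+\Delta_j\le x_j\le\bar x$. So \eqref{eq.D} shows that
\begin{equation}\label{eq.light}
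\Delta_j<t_*/8\qquad\text{whenever }s_j\le2\delta_1n\,.
\end{equation}

\noindent\textbf{Step 2: The last occupied band.}
Fix $s\in[L_0,\delta_1n]$, and let $J$ be least with $s_J\ge s$. Then $s_J<\lambda s\le2\delta_1n$. Lemma~\ref{lem.entry} and \eqref{eq.L0} give $x_J\ge\Lambda(s)\ge t_*/2$. Since $x_i\to0$ as $i\to-\infty$, there is a largest $j\le J$ with $\Delta_j>0$. We have $x_j=x_J$, and so $x_{j-3}\ge t_*/8$ by \eqref{eq.light}.

It follows that $D(x_{i-2},\Delta_i)\ge\varphi_0\Delta_i/2$ for $i\in\{j-1,j\}$. By \eqref{eq.D},
\[
\Delta_{j-1}+\Delta_j\le\frac4{\varphi_0}\Big(r_{j-4}-r_{j+1}+\frac{4s_j}n\Big)\,.
\]
Lemma~\ref{lem.band} also gives $Q(x_{j-2})\ge r_{j+1}-3s_j/n$. Using $\varphi\le1$, we obtain
\begin{equation}\label{eq.over}
Q(\Lambda(s))\ge Q(x_j)\ge r_{j+1}-\frac4{\varphi_0}(r_{j-4}-r_{j+1})-\frac{Ks}n\,.
\end{equation}

\noindent\textbf{Step 3: The excess is worth at most $M$ bands.}
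Put $e_i=r_{i-1}-r_i$. By \eqref{eq.rho} and the monotonicity of $h$, we have $e_{i+1}\ge e_i/\lambda$. Since $\lambda^{M+4}\le2$, each of $e_{j+2},\dots,e_{j+1+M}$ is at least half of each of the five numbers $e_{j-3},\dots,e_{j+1}$. These five sum to $r_{j-4}-r_{j+1}$, so
\[
r_{j+1}-r_{j+1+M}\ge\frac M{10}(r_{j-4}-r_{j+1})\ge\frac4{\varphi_0}(r_{j-4}-r_{j+1})\,.
\]
Now $s_{j+1+M}\le\beta s$. Hence \eqref{eq.over} and Lemma~\ref{lem.entry} yield
\[
\rho(\beta s)-Ks/n\le Q(\Lambda(s))\le\rho(s/\beta)+s/n\,.
\]
The numbers $\Lambda(s)$, $t(s/\beta)$ and $t(\beta s)$ lie in $[t_*/2,\bar x]$, where $|Q'|\ge\varphi_0$. Inverting $Q$ proves the theorem for $s\le\delta_1n$. For $s>\delta_1n$ it holds trivially once $K\ge\bar x/\delta_1$.
\end{proof}

We now pass from invitations to events. Let $Z(\ell)=|\{v:\ell_v>\ell\}|$.

\begin{cor}\label{cor.sizes}
For every $\eps\in(0,1)$ there is $\ell_0$ such that, if $0<\eta\le\eta_1$, $n\ge2$ and $\ell\ge\ell_0$, then
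\[
(1-\eps)\beta^{-3}nH(\ell)-K\log n\le\E Z(\ell)\le(1+\eps)\beta^3nH(\ell)+K\log n\,.
\]
\end{cor}
\begin{proof}
By Fubini's theorem, $\E Z(\ell)/n=\int_\ell^\infty(\Lambda(s)-\Lambda(\ell))s^{-2}\,ds$. The corresponding integral for $t$ is
\[
F(\ell):=\int_\ell^\infty\frac{t(s)-t(\ell)}{s^2}\,ds=\int_\ell^\infty\frac{t'(s)}s\,ds
=\int_\ell^\infty\frac{h(s)}{as^3\varphi(t(s))}\,ds\,.
\]
Since $t(s)\to t_*$ uniformly in $\pi$, we have $F(\ell)/H(\ell)\to1$ uniformly.

Both $\Lambda$ and $t$ are bounded, so the errors in Theorem~\ref{thm.sandwich} may be replaced by $K\min\{s/n,1\}$. They contribute $O(\log n/n)$ to the integral. Up to this error, $\E Z(\ell)/n$ is at most
\[
\int_\ell^\infty\frac{t(\beta s)-t(\ell/\beta)}{s^2}\,ds\le\beta F(\ell/\beta)\,,
\]
and, on discarding the range $s<\beta^2\ell$, at least
\[
\int_{\beta^2\ell}^\infty\frac{t(s/\beta)-t(\beta\ell)}{s^2}\,ds=\beta^{-1}F(\beta\ell)\,.
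\]
Finally, $H(\ell/\beta)\le\beta^2H(\ell)$ and $H(\beta\ell)\ge\beta^{-2}H(\ell)$ by Fact~\ref{fact.basic}.
\end{proof}

\section{The Degree Distribution}

Let $N_k$ be the number of agents whose degree in $G$ exceeds $k$.

\begin{theorem}\label{thm.degree}
There are constants $\eta_0,K_0>0$, with $K_0\eta_0\le1/4$, such that the following holds. For every $\eps>0$ there is $k_0$ such that, in every $\eta$-stable profile with $0\le\eta\le\eta_0$, with high probability
\[
\left|\frac{N_k}{nH(\gamma k)}-1\right|\le K_0\eta+\eps
\qquad\text{for all integers }k\ge k_0\text{ with }nH(\gamma k)\ge\log^2n\,.
\]
\end{theorem}
\begin{proof}
Choose $K_0$ so that $\beta^3\le1+K_0\eta$ for $\eta\le\eta_1$, and let $\eta_0=\min\{\eta_1,1/(4K_0)\}$. We may assume $\eta>0$, since a $0$-stable profile is $\eta$-stable for arbitrarily small $\eta$. It suffices to treat $\eps\le1/2$ and to prove the bound with an absolute multiple of $\eps$ in place of $\eps$. Call $k$ \emph{admissible} if it is in the stated range, and put $L=n/\log n$. By \eqref{eq.rho}, admissible $k$ are $O(n/\log^2n)=o(L)$.

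\smallskip\noindent\textbf{Step 1: The realized sizes.}
For admissible $k$, Fact~\ref{fact.basic} shows that $H((1\pm\eps)\gamma k)=(1+O(\eps))H(\gamma k)$. By the same fact and Corollary~\ref{cor.sizes}, each $Z((1\pm\eps)\gamma k)$ has mean $\Omega(\log^2n)$. It is a sum of independent indicators. The Chernoff bound and a union bound give, with high probability,
\begin{equation}\label{eq.Z}
\left|\frac{Z((1\pm\eps)\gamma k)}{nH(\gamma k)}-1\right|\le K_0\eta+O(\eps)\qquad\text{for all admissible }k\,.
\end{equation}
Choose a constant $L_1\ge L_0$ with $\rho(L_1/2)\le(1+\eps/4)/\gamma$. The variable $\widehat\Lambda(s)=n^{-1}\sum_v\ell_v\one_{\{\ell_v\le s\}}$ has mean $\Lambda(s)$ and variance at most $\bar xs/n$. Also $\E Z(L)\le\bar x\log n$. By Theorem~\ref{thm.sandwich} and the inequalities of Chebyshev and Markov, with high probability
\begin{equation}\label{eq.typical}
\widehat\Lambda(2L)\le t_*+o(1)\,,\qquad\widehat\Lambda(L_1)\ge t(L_1/2)-o(1)\,,\qquad Z(L)\le\log^{3/2}n\,.
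\end{equation}
From now on, condition on sizes satisfying \eqref{eq.Z} and \eqref{eq.typical}. Let $I_u$ be the set of hosts of size at most $2L$ who invite $u$. These sets are independent.

\smallskip\noindent\textbf{Step 2: Attendance at one event.}
Let $\ell_v\le L$. Let $g_v^-$ count the invitees of $v$ who have fewer than $m$ other invitations of size at most $2L$. If $\ell_v\le2L_1$, let $g_v^+$ count all invitees of $v$. Otherwise, let $g_v^+$ count those who have fewer than $m$ invitations of size at most $L_1$. Since $\lambda\le2$, rule (G) implies $g_v^-\le g_v\le g_v^+$.

Each of $g_v^\pm$ is a sum over $u$ of indicators determined by $I_u$. By \eqref{eq.poisson} and \eqref{eq.typical}, for large $n$,
\[
\E g_v^-\ge(1-\eps/2)\,\ell_v/\gamma\,,\qquad\E g_v^+\le\max\{2L_1,\ (1+\eps/2)\,\ell_v/\gamma\}\,.
\]
For admissible $k$, let $B_k$ be the number of agents $v$ such that
\[
(1+\eps)\gamma k<\ell_v\le L\ \text{ and }\ g_v^-\le k\,,\qquad\text{or}\qquad
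\ell_v\le(1-\eps)\gamma k\ \text{ and }\ g_v^+>k-\bar m\,.
\]
For large $k_0$, the Chernoff bound shows that each agent is counted with probability $e^{-\Omega(\eps^2k)}$. Increasing $k_0$ if necessary, we have $\E B_k\le nk^{-5}$.

\smallskip\noindent\textbf{Step 3: All degrees at once.}
Replacing $I_u$ by an independent copy $I_u'$ affects $g_v^\pm$ only for $v\in I_u\cup I_u'$. So it changes $B_k$ by at most $|I_u|+|I_u'|$. The Efron--Stein inequality \cite{S86} bounds the variance of a function of independent variables by half the sum of the expected squares of such changes. Since $\E|I_u|^2\le\widehat\Lambda(2L)+\widehat\Lambda(2L)^2=O(1)$, we get $\operatorname{Var}B_k=O(n)$. Therefore
\[
\P(B_k>nk^{-3})\le\min\{k^{-2},\,Kk^6/n\}\,.
\]
Splitting at $k=n^{1/8}$ shows that these probabilities sum to $O(n^{-1/8})$. So with high probability $B_k\le nk^{-3}$ for all admissible $k$. By \eqref{eq.deg},
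\[
Z((1+\eps)\gamma k)-Z(L)-B_k\le N_k\le Z((1-\eps)\gamma k)+B_k\,.
\]
For large $k_0$ and $n$, both $nk^{-3}$ and $Z(L)$ are at most $\eps nH(\gamma k)$, by \eqref{eq.rho} and \eqref{eq.typical}. The theorem now follows from \eqref{eq.Z}.
\end{proof}

As usual, we say that a tail of order $k^{1-\tau}$ has \emph{exponent} $\tau$.

\begin{cor}\label{cor.exponent}
The tail $H(\gamma k)$ in Theorem~\ref{thm.degree} is always $\Omega(k^{-2})$ and $o(k^{-1})$. Moreover:
\begin{enumerate}
\item If $C(\ell)=b+c\ell$, then $H(\gamma k)=\dfrac{b+\pi}{2a\varphi_*\gamma^2}\,k^{-2}$. The exponent is $3$, and the range of $k$ extends to order $\sqrt n/\log n$.
\item If $C(\ell)=b+c\ell+c'\ell^\sigma$ with $c'>0$ and $0<\sigma<1$, then $H(\gamma k)\sim\dfrac{c'(1-\sigma)}{a\varphi_*(2-\sigma)}(\gamma k)^{\sigma-2}$. The exponent is $3-\sigma$.
\item If $b>(a-c)m$, then $\pi=0$ in every equilibrium.
\end{enumerate}
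\end{cor}
\begin{proof}
The general bounds are in \eqref{eq.rho}. In the first two cases, $h(s)$ equals $b+\pi$ and $b+\pi+c'(1-\sigma)s^\sigma$ respectively. For the last claim, use $C(\ell)\ge b+c\ell$ for $\ell>0$ and $\E g_v\le\E\ell_v$ to get
\[
0\le\sum_v\E\,\Pi_v(\ell_v)\le(a-c)m(n+1)-b\sum_v\P(\ell_v>0)\,.
\]
So some agent declines to host with positive probability, and her optimal profit is $0$.
\end{proof}

For example, with $m=1$, affine costs and $b>a-c$, every equilibrium has the tail $bc/(2a^2k^2)$.

\section{Further Properties of Stable Networks}

\subsection{Clustering and Sparsity}

The \emph{local clustering} of an agent of degree at least $2$ is the fraction of pairs of her neighbors that are linked. As in \cite{BCDL11}, the clustering coefficient $\mathcal E(G)$ is its average over all such agents.

\begin{theorem}\label{thm.cluster}
The average degree of $G$ is at most $2\bar m$. Every agent of degree $k\ge2\bar m$ has local clustering between $\frac1{2(k-1)}$ and $\frac{2\bar m}{k-1}$. There is a constant $\delta>0$ such that, in every $\eta$-stable profile with $\eta\le\eta_0$, with high probability $\mathcal E(G)\ge\delta$.
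\end{theorem}
\begin{proof}
Every link has an endpoint who formed it as a guest. So any $k$ agents span at most $\bar mk$ links, which gives both upper bounds. An agent of degree $k\ge2\bar m$ has at least $k/2\ge2$ guests, each linked to another of her guests. She therefore lies in at least $k/4$ triangles, which gives the lower bound on local clustering.

Apply Theorem~\ref{thm.degree} with $\eps=1/4$ and $k_0\ge2\bar m$. By \eqref{eq.rho}, there is a constant $k_1$ with $H(\gamma k_1)\le H(\gamma k_0)/6$. With high probability, at least $nH(\gamma k_0)/4=\Omega(n)$ agents then have degree in $(k_0,k_1]$. Each of them has local clustering at least $1/(2k_1)$.
\end{proof}

\subsection{Short Paths}

When $m\ge2$, a guest can connect two hosts. Large events are numerous enough that such guests always create a giant component, even when $a$ is barely larger than $c$.

\begin{theorem}\label{thm.distance}
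Let $m\ge2$. There are constants $\delta,K>0$ such that, in every $\eta$-stable profile with $\eta\le\eta_0$, with high probability some set of at least $\delta n$ agents has all pairwise distances in $G$ at most $K\log n/\log\log n$. If $C(\ell)=b+c\ell+c'\ell^\sigma$ with $c'>0$ and $0<\sigma<1$, the same holds with the bound $K\log\log n$.
\end{theorem}
\begin{proof}
We may take $\eta=\eta_0$. For a general cost put $\sigma=0$. In both cases $H(\ell)=\Omega(\ell^{\sigma-2})$. Let $L=n/\log n$, and let $Y$ be the set of hosts with size in $(1,L]$. Apply Corollary~\ref{cor.sizes} and the Chernoff bound at each integer up to $n^{1/3}+1$, and recall \eqref{eq.typical}. For some constant $c_1>0$, with high probability $\widehat\Lambda(2L)\le t_*+1$ and
\[
|\{z\in Y:\ell_z>\ell\}|\ge c_1n\ell^{\sigma-2}\qquad\text{for all }1\le\ell\le n^{1/3}\,.
\]
Small and non-integer values of $\ell$ are covered by monotonicity, after decreasing $c_1$. Condition on such sizes. Integrating against $2\ell\,d\ell$ gives, for $1\le R\le n^{1/3}$,
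\begin{equation}\label{eq.second}
\sum_{z\in Y}\min\{\ell_z,R\}^2\ge2c_1n\,\psi(R)\,,\qquad\text{where }\ \psi(R)=\int_1^R\ell^{\sigma-1}\,d\ell\ge\log R\,.
\end{equation}

\noindent\textbf{Step 1: A graph with independent edges.}
Define $I_u$ as before. For bookkeeping only, if $\ell_u\le2L$, add $u$ to $I_u$ independently with probability $\ell_u/n$. The sets $I_u$ are now i.i.d. Suppose that $I_u=\{y,z\}$ for distinct $y,z\in Y$. By (G) and $m\ge2$, agent $u$ attends each of these two events that is not her own. So $y$ and $z$ are within distance $2$ in $G$. With $\kappa=\frac12e^{-2(t_*+1)}$, for large $n$ we have
\[
\P(I_u=\{y,z\})\ge\frac{\ell_y\ell_z}{n^2}\prod_{v:\,\ell_v\le2L}\Big(1-\frac{\ell_v}n\Big)\ge\frac{2\kappa\,\ell_y\ell_z}{n^2}\,.
\]
Extend the $I_u$ to an infinite i.i.d.\ sequence, and keep an initial segment of independent $\mathrm{Poisson}(n/2)$ length. Let $\Gamma$ be the graph on $Y$ whose edges are the pairs occurring in this segment. Its edges are independent, and $yz$ is present with probability at least $1-e^{-\kappa\ell_y\ell_z/n}$. With high probability the segment involves only real agents, and then distances in $G$ are at most twice those in $\Gamma$.

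\smallskip\noindent\textbf{Step 2: Expansion.}
Let $c_2=\kappa c_1/4$, and let $A$ be a large constant. Put $W_0=n^{1/3}$. As long as $W_i<n/A$, define
\[
R_i=(n/W_i)^{1/10}\,,\qquad W_{i+1}=c_2W_i\,\psi(R_i)\,.
\]
Take $A$ large enough that $\psi(R_i)\ge\max\{2/c_2,\,4/c_1\}$. Then $W_{i+1}\ge2W_i$, and the sequence stops at an index $T=O(\log n)$.

We construct disjoint sets $S_0,\dots,S_T\subseteq Y$ such that $S_i$ lies within $\Gamma$-distance $i$ of $S_0$, has total size $\sum_{z\in S_i}\ell_z\ge W_i$, and has at most $2W_i$ members. Let $S_0$ be one host of size above $n^{1/3}$. Given $S_0,\dots,S_i$ with $i<T$, let $U$ be the rest of $Y$, and put $\omega_z=\min\{\ell_z,R_i\}$. At most $4W_i$ hosts have been used, and $W_iR_i^2\le n$. So \eqref{eq.second} gives
\[
\sum_{z\in U}\omega_z^2\ge2c_1n\psi(R_i)-4n\ge c_1n\psi(R_i)\,.
\]
Reveal the edges between $S_i$ and $U$, none of which has been examined. Independently, each $z\in U$ has a neighbor in $S_i$ with probability at least
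$1-e^{-\kappa W_i\omega_z/n}\ge\kappa W_i\omega_z/(2n)$.
The sum of $\omega_z$ over these $z$ has mean $\mu\ge2W_{i+1}$ and variance at most $R_i\mu$. It is therefore at least $W_{i+1}$, except with probability at most $4R_i/\mu\le n^{-1/4}$. Let $S_{i+1}$ be a minimal set of these hosts with total size at least $W_{i+1}$. All sizes exceed $1$, so $|S_{i+1}|\le2W_{i+1}$.

With high probability all $T$ steps succeed. Each unused member of $Y$ then has a neighbor in $S_T$, independently, with probability at least $1-e^{-\kappa/A}$. Since $|Y|\ge c_1n$, with high probability $\Omega(n)$ hosts lie within $\Gamma$-distance $T+1$ of $S_0$. Their pairwise distances in $G$ are at most $4(T+1)$.

\smallskip\noindent\textbf{Step 3: Counting the steps.}
Let $y_i=\log(n/W_i)$. Each step lowers $y_i$ by $\log(c_2\psi(R_i))\ge\max\{\log2,\ \log(c_2y_i/10)\}$. So there are $O(\log n/\log\log n)$ steps with $y_i\ge\sqrt{\log n}$, and $O(\sqrt{\log n})$ others. If $\sigma>0$, take $A$ large enough that also $c_2\psi(R_i)\ge R_i^{\sigma/2}$. Then $y_{i+1}\le(1-\sigma/20)y_i$, and hence $T=O(\log\log n)$.
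\end{proof}

\section{Future Directions}

Our hosts cannot aim their invitations, and Remark~\ref{rem.named} shows that perfect aim admits equilibria with no tail. It would be interesting to know how much targeting the power law survives. A natural intermediate case lets hosts invite friends of friends, which might also strengthen the clustering.

We have treated only small $\eta$. We do not know for which distributions of large idiosyncratic tastes the tail persists. Nor have we allowed hosts to differ in marginal cost, which matters more for large events than any difference in fixed cost.

Finally, Theorem~\ref{thm.degree} ties the degree distribution to the part $C(s)-sC'(s)$ of the hosting cost that marginal cost does not account for. Where both costs and attendance can be observed, this relation could be tested.

\appendix
\section*{Appendix A}

\begin{proof}[\textbf{Proof of Fact~\ref{fact.exist}}]
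Let guests accept their smallest invitations, breaking ties arbitrarily. The function $Q_n(x)=\P(\mathrm{Bin}(n-1,x)<m)$ is a continuous decreasing bijection of $[0,1]$. For $p\ge0$ and $0<s\le n$, put
\[
\rho_p(s)=\frac{C(s)+p}{as}\,,\qquad\xi_p(s)=Q_n^{-1}\big(\min\{1,\rho_p(s)\}\big)\,.
\]
The function $\xi_p$ is continuous and nondecreasing, and it vanishes for $s\le b/a$. The atomless measure $\mu_p(ds)=(n/s)\,d\xi_p(s)$ on $(0,n]$ has mass $\xi_p(n)+n\int_0^n\xi_p(s)s^{-2}\,ds$. This mass is continuous in $p$ and vanishes for $p\ge an$. If $\mu_0$ has mass at most $1$, take $p=0$ and put the remaining probability on size $0$. Otherwise, choose $p$ so that $\mu_p$ has mass $1$.

Suppose all agents use this distribution. A third agent sends a given invitee an invitation smaller than $s$ with probability $\xi_p(s)$, and ties have probability zero. So an invitation of size $s$ is accepted with probability $Q_n(\xi_p(s))=\min\{1,\rho_p(s)\}$. The profit from size $s$ is therefore at most $p$, with equality when $\rho_p(s)\le1$, and in particular on the support of $\mu_p$. Size $0$ earns $0$ and is used only when $p=0$.
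\end{proof}

\begin{proof}[\textbf{Proof of Fact~\ref{fact.basic}}]
Since $\Pi_v(0)=0$, we have $\pi\ge0$. Total attendance is at most $m(n+1)$, so summing (H) over $v$ gives
\[
(n+1)(\pi-b/2)\le am(n+1)-c\sum_v\E\ell_v\,.
\]
This yields the bounds on $\pi$ and $\Lambda$.

The quantity $C(s)-sC'(s)$ is the intercept of a tangent to $C$ at $s$. By concavity, it is nondecreasing and at least $b$. The function $\rho$ is locally Lipschitz, tends to $1/\gamma$, and has derivative $-h(s)/(as^2)$ almost everywhere. This proves the identity in \eqref{eq.rho}. The lower bound on $H$ follows from $h\ge b$, and the upper bound from
\[
\int_s^\infty\frac{h(y)}{y^3}\,dy\le\frac1s\int_s^\infty\frac{h(y)}{y^2}\,dy=\frac{C(s)-cs+\pi}{s^2}\,.
\]
We have $\rho(s/\theta)\le\theta\rho(s)$ because $C$ is increasing. A change of variables gives
\[
H(s/\theta)=\frac{\theta^2}{a\varphi_*}\int_s^\infty\frac{h(y/\theta)}{y^3}\,dy\le\theta^2H(s)\,.
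\]
Finally, (H) gives $\E[g_v\mid\ell_v]\ge\ell_v\rho(\ell_v)-\eta b/(2a)$ on $\{\ell_v>0\}$. By \eqref{eq.rho},
\[
\rho(\ell)-\rho(\lambda\ell)\ge\frac b{a\ell}\Big(1-\frac1\lambda\Big)\ge\frac{\eta b}{2a\ell}\,,
\]
and \eqref{eq.breakeven} follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACFLP18} C.~Avin, A.~Cohen, P.~Fraigniaud, Z.~Lotker, and D.~Peleg. Preferential attachment as a unique equilibrium. In \emph{WWW}, 2018.

\bibitem{BA99} A.-L. Barab\'asi and R.~Albert. Emergence of scaling in random networks. \emph{Science}, 286:509--512, 1999.

\bibitem{BH84} A.~D. Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95:473--480, 1984.

\bibitem{BFLLM21} D.~Bil\`o, T.~Friedrich, P.~Lenzner, S.~Lowski, and A.~Melnichenko. Selfish creation of social networks. In \emph{AAAI}, 2021. arXiv:2012.06203.

\bibitem{BR04} B.~Bollob\'as and O.~Riordan. The diameter of a scale-free random graph. \emph{Combinatorica}, 24:5--34, 2004.

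\bibitem{BCDL11} C.~Borgs, J.~Chayes, J.~Ding, and B.~Lucier. The hitchhiker's guide to affiliation networks: A game-theoretic approach. In \emph{Innovations in Computer Science}, pages 389--400, 2011. arXiv:1008.1516.

\bibitem{BM98} K.~Burdett and D.~T. Mortensen. Wage differentials, employer size, and unemployment. \emph{International Economic Review}, 39:257--273, 1998.

\bibitem{B77} G.~R. Butters. Equilibrium distributions of sales and advertising prices. \emph{Review of Economic Studies}, 44:465--491, 1977.

\bibitem{CCZ11} A.~Cabrales, A.~Calv\'o-Armengol, and Y.~Zenou. Social interactions and spillovers. \emph{Games and Economic Behavior}, 72:339--360, 2011.

\bibitem{CL02} F.~Chung and L.~Lu. The average distances in random graphs with given expected degrees. \emph{Proc. Natl. Acad. Sci. USA}, 99:15879--15882, 2002.

\bibitem{GL10} B.~Golub and Y.~Livne. Strategic random networks: Why social networking technology matters. arXiv:1004.0858, 2010.

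\bibitem{GBKRK15} A.~Guly\'as, J.~J. B\'ir\'o, A.~K\H{o}r\"osi, G.~R\'etv\'ari, and D.~Krioukov. Navigable networks as Nash equilibria of navigation games. \emph{Nature Communications}, 6:7651, 2015.

\bibitem{JR07} M.~O. Jackson and B.~W. Rogers. Meeting strangers and friends of friends: How random are social networks? \emph{American Economic Review}, 97:890--915, 2007.

\bibitem{K16} M.~D. K\"onig. The formation of networks with local spillovers and limited observability. \emph{Theoretical Economics}, 11:813--863, 2016.

\bibitem{LS09} S.~Lattanzi and D.~Sivakumar. Affiliation networks. In \emph{STOC}, pages 427--434, 2009.

\bibitem{LGF11} S.~Lichter, C.~Griffin, and T.~Friesz. A game theoretic perspective on network topologies. arXiv:1106.2440, 2011.

\bibitem{NR06} I.~Norros and H.~Reittu. On a conditionally Poissonian graph process. \emph{Advances in Applied Probability}, 38:59--75, 2006.

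\bibitem{S86} J.~M. Steele. An Efron--Stein inequality for nonsymmetric statistics. \emph{Annals of Statistics}, 14:753--758, 1986.

\end{thebibliography}
\end{document}
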